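\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\ucal}{\mathcal{U}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tc}{\mathrm{TC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\medskip}

\title{Universal Coding Removes the Shrinkage Effect\\ in Ancestral Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

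\begin{abstract}
Maximum parsimony and ancestral maximum likelihood (AML) both assign one sequence to each ancestor and minimize a sum of edge costs. Both are statistically inconsistent. We show that changing the edge cost is enough to obtain consistency. Charge each edge the length of its list of substitutions under a universal code, such as the Lempel--Ziv code. Then the cheapest tree converges almost surely to the true binary tree, for any number of taxa and all nondegenerate parameters of the general Markov model. Sites may be dependent, provided the root sequence and the edges are driven by independent stationary processes with trivial tails. In particular, AML is cured by giving it \emph{more} parameters: if each edge has a joint substitution law for blocks of $m$ sites, with $m$ at most a small multiple of the logarithm of the sequence length, then AML is consistent exactly when $m\to\infty$. For group-based models we obtain a metric on sequence space whose Steiner minimal tree is consistent. For i.i.d.\ sites we prove two further results. A vanishing parsimony term makes the fitted transition matrices consistent, when no change is the likeliest outcome from every state. A randomly perturbed AML needs only polynomially many sites in the two-state symmetric model, when edge probabilities are bounded away from $0$ and $1/2$.
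\end{abstract}

\section{Introduction}

One way to infer a phylogeny is to look for a complete history of the data. One places a sequence at each internal vertex, charges each edge for the difference between its ends, and keeps the tree with the smallest total. Maximum parsimony (MP) charges the number of substitutions. Ancestral maximum likelihood (AML), due to Barry and Hartigan~\cite{BH}, charges a negative log-likelihood whose parameters are fitted on that edge. Ordinary maximum likelihood (ML) sums over histories and does not select one.

ML is statistically consistent~\cite{Chang}, while MP is not~\cite{Fel}. Mossel, Roch and Steel~\cite{MRS} asked whether the guarantees of ML extend to methods like AML, and proved that two-state AML is inconsistent. On an open set of parameters it shrinks every internal edge to length zero. Shaw, Dinh and Matsen~\cite{SDM} later studied this failure, and the accompanying bias in branch lengths, on four taxa. For symmetric models the ancestral and marginal losses are within a factor of two of each other~\cite{FG}, but such a bound cannot separate trees. Whether ancestors can safely be estimated together with the tree remains a concern in current work~\cite{MGA}.

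The natural suspect is the act of selecting ancestors, which adds new parameters at every site. We show that the fault can be placed on the edge cost. The AML cost is the length of a code for the substitutions on an edge, and this code treats sites one at a time. If it is replaced by \emph{any} universal code, the cheapest history eventually lies on the true tree. No assumption of short branches is needed.

This may be unexpected when sites are i.i.d., since a code with memory can gain nothing on the true history. It does gain on the best history. The data leave the ancestors partly undetermined, and this freedom can be spent on making the substitutions on all edges compressible at once. On the true tree, the saving is exactly what ML gains by summing over ancestors. On a wrong tree, no code and no choice of ancestors can do as well.

Description length has been proposed as a criterion for trees by Cheeseman and Kanefsky~\cite{CK}, An\'e and Sanderson~\cite{AS}, and Wheeler and Var\'on~\cite{WV}, and compressed edit strings were used to define distances in~\cite{PGP}. We know of no earlier consistency theorem for a criterion of this kind that selects ancestral sequences. Our starting point is the entropy inequality of~\cite{MRS}, in which equality forces the changes on different edges to be independent. We show that the bound can be approached for long sequences, and that its equality case is stable. For the first step we use the exponential races of Hazan and Jaakkola~\cite{HJ} and Li and El Gamal~\cite{LE}; the saving is the one known from bits-back coding~\cite{HvC}. For the second we use the wringing method of Dueck~\cite{Dueck} and Ahlswede~\cite{Ahl}.

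\subsection{Problem Statement}

Let $[n]=\{0,\ldots,n-1\}$ with $n\ge4$, and let $\tcal_n$ be the set of binary trees with leaf set $[n]$. Edges are directed away from leaf $0$. Sequences have length $k$ over an alphabet $A$ of size $r\ge2$. Logarithms are natural, $H$ is entropy, $D$ is relative entropy, and $d$ is Hamming distance.

\paragraph*{Scripts}
Fix a set $\fcal$ of maps $A\to A$ that contains the identity, is closed under composition, and can send any letter to any other. A \emph{script} is a word $z\in\fcal^k$. It acts on $x\in A^k$ site by site: $z(x)_j=z_j(x_j)$. A law $\nu$ on $\fcal^m$ defines a stochastic matrix on $A^m$,
\[
K_\nu(x,y)=\nu\{z: z(x)=y\},
\]
and $\kcal_m$ denotes the set of these matrices. There are two main cases.
\begin{itemize}
\item \emph{Group-based models.} Here $A$ is an abelian group and $\fcal$ consists of its translations, so the only script from $x$ to $y$ is $y-x$. The group $\mathbb{Z}_2$ gives the Cavender--Farris--Neyman (CFN) model, and $\mathbb{Z}_2^2$ covers the Jukes--Cantor and Kimura models.
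\item \emph{The general Markov model.} Here $\fcal$ consists of all maps. Every stochastic matrix lies in $\kcal_1$, as one sees by drawing the image of each letter independently from its row.
\end{itemize}

\begin{definition}[Model]\label{def:model}
A \emph{model} on $T=(V,E)\in\tcal_n$ consists of a process $Z_0=(Z_{0,j})_{j\in\mathbb{Z}}$ with values in $A$ and, for each $e\in E$, a process $Z_e$ with values in $\fcal$. We require that:
\begin{enumerate}
\item The processes are mutually independent, and each is stationary with a trivial past tail $\sigma$-field;
\item The law $\pi$ of $Z_{0,1}$ is positive, and the matrix $M_e\in\kcal_1$ defined by the law of $Z_{e,1}$ is invertible and is not a permutation matrix.
\end{enumerate}
The sequences at the vertices are $Y_0=Z_0$ and $Y_v=Z_e(Y_u)$ for $e=(u,v)$. The data are $X^k=(X_1,\ldots,X_k)$, where $X_j=(Y_{a,j})_{a\in[n]}$. The model is \emph{i.i.d.}\ if each process is i.i.d.
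\end{definition}
The i.i.d.\ models are the usual Markov models on trees, rooted at a leaf. The definition also allows irreducible aperiodic Markov chains along the sequence, and functions of such chains. We write $P$ for the law of $X_1$, and $h$ and $h_0$ for the entropy rates of $X$ and $Z_0$.

\paragraph*{Ancestral criteria}
A \emph{history} on $T'=(V',E')\in\tcal_n$ is a family $y=(y_v)_{v\in V'}$ of sequences that agrees with the data at the leaves. Given edge costs $c_k$ on $A^k\times A^k$, the \emph{score} of $T'$ is
\[
S_k(T')=\min_y\sum_{(u,v)\in E'}c_k(y_u,y_v).
\]
MP is the case $c_k=d$. For a block length $m$, let $x^{(1)},\ldots,x^{(\lfloor k/m\rfloor)}$ be the consecutive complete blocks of a word $x$.

\begin{definition}[AML of Order $m$]
\emph{AML of order $m$} uses the edge cost
\begin{equation}\label{eq:am}
a_m(x,y)=\min_{K\in\kcal_m}\ -\sum_b\log K(x^{(b)},y^{(b)}).
\end{equation}
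\end{definition}
In the group-based case, $a_m(x,y)$ is the number of blocks times the empirical entropy of the blocks of $y-x$. For CFN, $a_1=kH(d/k)$ is the cost studied in~\cite{Add,MRS}. For the general Markov model, $a_1$ gives the criterion of~\cite{BH}, up to a root term common to all trees.

\begin{definition}[Universal Cost]
A sequence of real-valued costs $(c_k)$ is \emph{universal} if the following hold, with error terms uniform in $x,y,z$.
\begin{enumerate}
\item[(U1)] There are laws $Q_k$ on $\fcal^k$ with $c_k(x,y)\ge-\log K_{Q_k}(x,y)-o(k)$.
\item[(U2)] For every fixed $m$ and every fixed positive law $\nu$ on $\fcal^m$,
\[
c_k(x,z(x))\le-\sum_b\log\nu(z^{(b)})+o(k).
\]
\end{enumerate}
\end{definition}
Condition (U1) is a Kraft inequality, and (U2) says that the cost does as well as any fixed block code. Neither refers to the tree or to its parameters. A length function $\ell$ on scripts gives the cost
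\[
c^\ell(x,y)=\min\{\ell(z): z(x)=y\}.
\]
This cost is universal when $\ell$ is the Lempel--Ziv length or prefix Kolmogorov complexity (Proposition~\ref{prop:examples}).

\paragraph*{Consistency}
A cost \emph{recovers} $T$ under a model if, almost surely, $T$ is the unique minimizer of $S_k$ in $\tcal_n$ for all large $k$. It is \emph{consistent} if this holds for every $n\ge4$, every $T\in\tcal_n$ and every model on $T$.

\subsection{Main Results}

\begin{theorem}[Universal Costs Are Consistent]\label{thm:main}
For every model on $T\in\tcal_n$ there is $\delta>0$ such that, for every universal cost, almost surely
\[
\lim_{k\to\infty}\frac{S_k(T)}{k}=h-h_0,
\qquad
\liminf_{k\to\infty}\frac{S_k(T')}{k}\ge h-h_0+\delta\quad\text{for all }T'\ne T.
\]
Hence every universal cost is consistent.
\end{theorem}
Unresolved trees lose as well. Any such tree can be refined to a wrong binary tree by repeating sequences, and by (U2) this adds at most $o(k)$ to its cost.

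MP is the Steiner tree problem for the Hamming metric. A different metric makes that problem consistent.

\begin{corollary}[A Consistent Parsimony Metric]\label{cor:metric}
In the group-based case there is a translation-invariant metric on each $A^k$ such that these metrics form a consistent cost.
\end{corollary}

\begin{theorem}[The Order Must Diverge]\label{thm:order}
Suppose that $r^{2m_k}\log k=o(k)$. Then AML of order $m_k$ is consistent if and only if $m_k\to\infty$. Moreover, under any given model, AML of fixed order $m$ recovers the tree for all sufficiently large $m$.
\end{theorem}
For the ``only if'' part we extend the shrinkage theorem of~\cite{MRS} to every fixed order. The same argument shows that shrinkage occurs in the symmetric $r$-state model, a case raised at the end of~\cite{MRS}.

The cost $a_m$ does not change if the states of an ancestor are relabelled by a permutation in $\fcal$. A small parsimony term removes this ambiguity, and the fitted history then has the correct statistics.

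\begin{theorem}[No Edge Shrinks]\label{thm:lengths}
Consider an i.i.d.\ model on $T=(V,E)$ with $M_e(a,a)>M_e(a,a')$ for all $e$ and all $a'\ne a$. Let $m_k\to\infty$ with $r^{2m_k}\le\sqrt k$ for large $k$, and let
\[
c_k=a_{m_k}+m_k^{-1/2}\,d .
\]
This cost recovers $T$. Almost surely, for any choice of optimal histories on $T$, the empirical law of their columns converges to the law of $(Y_{v,1})_{v\in V}$. In particular, the empirical transition matrix on each edge $e$ converges to $M_e$.
\end{theorem}

Blocks of logarithmic length may require very long sequences. Our last result shows that selecting ancestors does not itself require them. Let $\hat H(z)$ be the empirical entropy of the letters of $z$. Draw independent standard exponential variables $\xi(z)$, $z\in\fcal^k$, independently of the data, and set
\begin{equation}\label{eq:perturbed}
\ell(z)=k\hat H(z)+\log\xi(z).
\end{equation}
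For CFN this is the original AML cost plus a random offset, with one table of offsets shared by all edges.

\begin{theorem}[Polynomial Sequence Length]\label{thm:poly}
Consider an i.i.d.\ model on $T$. Let $\Delta>0$ be the total variation distance from $P$ to the set of leaf laws of Markov models, with matrices in $\kcal_1$, on the other trees of $\tcal_n$. There is a constant $C=C(r)$ such that, if $0<\eta<1/2$ and
\[
k\ge C\,n^3\Delta^{-4}\log(k/\eta),
\]
then $T$ is the unique minimizer for the cost $c^\ell$ of (\ref{eq:perturbed}) with probability at least $1-\eta$ over the data and the table. For CFN with flip probabilities in a fixed compact subset of $(0,1/2)$, we have $\Delta\ge n^{-O(1)}$.
\end{theorem}

\subsection{Organization}

Section~\ref{sec:prelim} verifies the examples of universal costs and collects the tools we need. Section~\ref{sec:proof} proves the four theorems in order, and Section~\ref{sec:remarks} discusses their limits.

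\section{Preliminaries}\label{sec:prelim}

\subsection{Universal Costs}

\begin{proposition}[Examples]\label{prop:examples}
\mbox{}
\begin{enumerate}
\item The cost $a_m$ satisfies the inequality in (U1) with error $r^{2m}\log(k+1)+m\log|\fcal|$. If $m_k\to\infty$ and $r^{2m_k}\log k=o(k)$, then $(a_{m_k})$ is universal.
\item The cost $c^\ell$ is universal if $\ell$ is the length of the Lempel--Ziv code of~\cite{ZL} or prefix Kolmogorov complexity, measured in nats.
\item In the group-based case there is a universal cost consisting of translation-invariant metrics.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The minimization in (\ref{eq:am}) depends only on the counts of the pairs $(x^{(b)},y^{(b)})$. There are at most $(k+1)^{r^{2m}}$ count vectors. For each one, choose a minimizing $K_\nu$, and form the law on $\fcal^k$ with independent $\nu$-distributed blocks and uniform leftover sites. Let $Q_k$ be the average of these laws. Then
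\[
K_{Q_k}(x,y)\ge(k+1)^{-r^{2m}}\,|\fcal|^{-m}\,\ee^{-a_m(x,y)},
\]
which is the first assertion.

For (U2), fix $m$ and $\nu$, and define a law $\nu'$ on $\fcal^{m_k}$ as follows. Choose $t\in\{0,\ldots,m-1\}$ uniformly. Fill the first $t$ sites uniformly, then place as many independent $\nu$-blocks as fit, and fill the rest uniformly. In each long block of $z$, one value of $t$ matches the positions of the short blocks. So $-\log\nu'$ of the long block is at most $\log m+2m\log|\fcal|$ plus the sum of $-\log\nu$ over the short blocks inside it. Using $K_{\nu'}$ in (\ref{eq:am}) gives (U2) with error $O(k/m_k)$.

(2) Both lengths satisfy $\sum_{z\in\fcal^k}\ee^{-\ell(z)}\le1$. Taking $Q_k$ proportional to $\ee^{-\ell}$ gives (U1). For every fixed finite-state source $q$, the Lempel--Ziv length is at most $-\log q(z)+o(k)$, uniformly in $z$~\cite{PWZ}. Independent $\nu$-blocks form such a source, so (U2) follows. Prefix complexity exceeds the Lempel--Ziv length by at most $O(\log k)$.

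(3) Take $\ell$ as in (2), and let $\|z\|$ be the minimum of $\sum_{i\le t}(\ell(z_i)+\log4)$ over all expressions $z=\pm z_1\pm\cdots\pm z_t$ with $t\ge0$ and $z_i\in A^k$. Then $\|y-x\|$ is a metric. It satisfies (U2) because $\|z\|\le\ell(z)+\log4$. It satisfies (U1) because $\sum_z\ee^{-\|z\|}\le\sum_{t\ge0}(2/4)^t=2$.
\end{proof}

\subsection{Identifiability}

A \emph{Markov model} on a tree is given by a root law and a stochastic matrix on each edge, over some finite alphabet. It may be degenerate. The following facts go back to Steel~\cite{Steel} and Chang~\cite{Chang}. We include the proof because we need to allow an arbitrary second model.

\begin{proposition}[Identifiability]\label{prop:ident}
Suppose that Markov models on $T,T'\in\tcal_n$, over the same alphabet, have the same leaf law. Suppose that the first has a positive root law and invertible matrices.
\begin{enumerate}
\item The edges whose matrices are not permutations induce the same set of splits of $[n]$ in $T$ and in $T'$.
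\item If $T'=T$, the two joint laws of the vertex states agree after a permutation of the states at each internal vertex.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $J_{uv}$ be the joint distribution matrix of the states at $u$ and $v$, and let $\Pi_v$ be the diagonal matrix of the law at $v$. For a leaf $a\neq0$, the matrix $J_{0a}$ is $\Pi_0$ times the product of the matrices from $0$ to $a$. It is invertible. So in both models all edge matrices are invertible and all vertex laws are positive.

(1) The matrices $R_{uv}=\Pi_u^{-1/2}J_{uv}\Pi_v^{-1/2}$ multiply along paths, and have operator norm at most $1$ by Cauchy--Schwarz. Give the edge $(u,v)$ the weight $-\log|\det R_{uv}|\ge0$. This is zero exactly when $R_{uv}$ is orthogonal. As $R_{uv}$ is nonnegative, that happens exactly when the edge matrix is a permutation. The path weights between leaves depend only on the leaf law, and a tree metric determines its splits of positive weight~\cite[Ch.~7]{SS}.

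(2) We use a special case of Kruskal's theorem~\cite{Kruskal}: a decomposition $\sum_a w_a\,\alpha_a\otimes\beta_a\otimes\gamma_a$, with positive weights and three linearly independent families of probability vectors, is unique up to the order of its terms. Conditioning on the state at an internal vertex gives such a decomposition of the leaf law, with one factor for each of the three groups of leaves. Relabel the states of the second model so that the terms agree at every internal vertex.

For $e=(u,v)$, let the rows of $L_u$ and $L_v$ be the laws of the leaves below $e$ given the state at $u$ and at $v$, respectively. Both matrices now agree in the two models. Since $L_u=M_eL_v$ and $L_v$ has independent rows, $M_e$ agrees as well.
\end{proof}

Part (1) and compactness show that $\Delta>0$ in Theorem~\ref{thm:poly}.

\subsection{Arrays and Entropy}

\paragraph*{Arrays}
Fix a candidate tree $T'=(V',E')$ and put $B=A\times\fcal^{E'}$. An element of $B$ determines a state at every vertex. Let $\Phi:B\to A^{[n]}$ return the leaf states. An \emph{array} $z\in B^k$ has columns $z_{\cdot j}\in B$ and \emph{tracks} $z_0$ and $z_e$, $e\in E'$. We apply $\Phi$ to it column by column. Its \emph{type} $\tau(z)$ is the empirical law of its columns.

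A law on $B$ or $B^k$ is a \emph{product law} if it makes the tracks independent. Dependence between the sites of one track is unrestricted. Let $\pcal$ be the set of product laws on $B$ whose image under $\Phi$ is $P$. Each element of $\pcal$ defines a Markov model on $T'$ with leaf law $P$. By Proposition~\ref{prop:ident},
\begin{equation}\label{eq:empty}
\pcal=\emptyset\quad\text{if }T'\ne T.
\end{equation}

\paragraph*{Ergodic facts}
We use the following standard facts; see~\cite{Shields} for background. A finite family of independent stationary processes with trivial tails has a trivial joint tail. Hence $X$ has a trivial tail, so it is mixing and is ergodic under every power of the shift. The ergodic theorem therefore applies to its consecutive blocks.

Let $P_k$ and $\pi_k$ be the laws of $X^k$ and $Z_0^k=(Z_{0,1},\ldots,Z_{0,k})$. By the Shannon--McMillan--Breiman theorem, almost surely
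\[
-\tfrac1k\log P_k(X^k)\to h,\qquad-\tfrac1k\log\pi_k(Z_0^k)\to h_0 .
\]
The same theorem applies to each subsampled process $(X_{i+Lj})_j$. Its entropy rate $h^{(L)}$ lies between $H(X_0\mid X_j,\ j\le-L)$ and $H(P)$. By reverse martingale convergence and tail triviality,
\begin{equation}\label{eq:sparse}
h^{(L)}\to H(P)\quad\text{as }L\to\infty.
\end{equation}

\paragraph*{Wringing}
For a random column or array $U$ with tracks $U_i$, the \emph{total correlation} given $W$ is
\[
\tc(U\mid W)=\sum_iH(U_i\mid W)-H(U\mid W)\ge0.
\]
Without conditioning, it is the relative entropy from the law $\rho$ of $U$ to the product of its track marginals, and we also write it $\tc(\rho)$. The next statement is the wringing lemma of~\cite{Dueck,Ahl}, for several tracks.

\begin{proposition}[Wringing]\label{prop:wring}
Let $U$ be a random array and $Q$ a product law on $B^k$, with $D(\mathrm{law}(U)\,\|\,Q)\le\gamma^2k$ for some $\gamma>0$. There is a set of at most $\gamma k$ sites such that, if $W$ lists the columns of $U$ at these sites, then $\tc(U_{\cdot j}\mid W)\le\gamma$ for every $j$. In particular $H(W)\le\gamma k\log|B|$.
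\end{proposition}
\begin{proof}
The relative entropy equals $\tc(U)+\sum_iD(\mathrm{law}(U_i)\,\|\,Q_i)$, so $\tc(U)\le\gamma^2k$. The chain rule, together with the fact that conditioning reduces entropy, gives
\[
\tc(U\mid W)\ge\tc(U_{\cdot j}\mid W)+\tc(U\mid W,U_{\cdot j}).
\]
Start with $W$ empty, and append any column that violates the conclusion. Each step lowers $\tc(U\mid W)$ by more than $\gamma$, so there are at most $\gamma k$ steps.
\end{proof}

\section{Proofs}\label{sec:proof}

Theorem~\ref{thm:main} rests on two statements.
\begin{enumerate}
\item {[One History Suffices]} On the true tree, one can select a history for each block of $m$ sites so that coding its tracks separately costs only $O(\log m)$ more than the entropy of the block.
\item {[Cheap Histories Are Markov]} On any tree, a history that nearly attains the entropy of the data has statistics close to a mixture of Markov models, each of which has leaf law $P$.
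\end{enumerate}
We prove these first, and then derive the theorems.

\subsection{One History Suffices}

In this subsection $B$ and $\Phi$ refer to the true tree $T$, and $Z^m\in B^m$ is the true array at sites $1,\ldots,m$. The function $\psi$ below is needed only for Theorem~\ref{thm:lengths}.

\begin{proposition}[One History Suffices]\label{prop:one}
There is $C=C(r)$ with the following property. For every model on $T$, every $m\ge1$ and every $\psi:B^m\to\mathbb{R}$, there are a map $g$ from the support of $X^m$ to $B^m$ with $\Phi(g(x))=x$, and laws $\nu_e\ge\frac12|\fcal|^{-m}$ on $\fcal^m$, such that
\begin{multline*}
\ex\Big[-\sum_{e\in E}\log\nu_e(g_e(X^m))+\psi(g(X^m))\Big]\\
\le H(X^m)-H(Z_0^m)+\ex\,\psi(Z^m)+Cn\log(m+1).
\end{multline*}
\end{proposition}
We need two claims. The first applies the construction of~\cite[Remark~1]{LE} to one track at a time; compare~\cite[Theorem~1]{HJ}.

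\begin{claim}[Exponential Race]\label{claim:race}
Let $U_1,\ldots,U_s$ be independent, with laws $p_i$ on finite sets $\ucal_i$. Let $\phi$ be a function of $U=(U_i)$, and let $\prob[\phi(U)=x]>0$. From independent standard exponentials $\xi_i(u)$, $u\in\ucal_i$, one can construct $g(x)=(g_1,\ldots,g_s)$, distributed as $U$ given $\phi(U)=x$, such that
\begin{equation}\label{eq:race}
\prod_i\frac{p_i(g_i)}{\xi_i(g_i)}=\frac{\prob[\phi(U)=x]}{\omega_1\cdots\omega_s},
\end{equation}
where $\omega_1,\ldots,\omega_s$ are independent standard exponentials.
\end{claim}
\begin{proof}
Having chosen $g_1,\ldots,g_{i-1}$, put
\[
q_i(u)=\prob[U_i=u\mid\phi(U)=x,\ U_1=g_1,\ldots,U_{i-1}=g_{i-1}].
\]
Let $g_i$ minimize $\xi_i(u)/q_i(u)$, and let $\omega_i$ be the minimum. Given the earlier tables, these ratios are independent exponentials with rates $q_i(u)$ summing to $1$. So, conditionally on the earlier tables, $g_i$ has law $q_i$ and $\omega_i$ is standard exponential. Now multiply the identities $\xi_i(g_i)=\omega_iq_i(g_i)$, and use $\prod_iq_i(g_i)=\prod_ip_i(g_i)/\prob[\phi(U)=x]$.
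\end{proof}

\begin{claim}[Normalization]\label{claim:norm}
Let $p$ be a law on a finite set $\ucal$, and put $\beta=\log|\ucal|>0$ and $t=\beta/(\beta+1)$. If the $\xi(u)$ are standard exponentials, then $N=\sum_up(u)/\xi(u)$ satisfies
\[
\ex N^t\le\ee^t(\beta+1),\qquad\ex\log N\le2+\log(\beta+1).
\]
\end{claim}
\begin{proof}
As $0<t<1$, we have $N^t\le\sum_up(u)^t\xi(u)^{-t}$. Here $\ex\,\xi(u)^{-t}=\Gamma(1-t)\le1/(1-t)=\beta+1$, and $\sum_up(u)^t\le|\ucal|^{1-t}=\ee^t$. This gives the first bound. Jensen's inequality then gives $\ex\log N\le1+(1+1/\beta)\log(\beta+1)$, and the second bound follows from $\log(\beta+1)\le\beta$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:one}:}
Apply Claim~\ref{claim:race} to the $2n-2$ tracks of $Z^m$ with $\phi=\Phi$, using the same tables for every $x$. Take the tables independent of $X^m$. Define laws
\[
\nu_i(u)=\frac{p_i(u)}{N_i\,\xi_i(u)},\qquad N_i=\sum_u\frac{p_i(u)}{\xi_i(u)} .
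\]
They depend on the tables but not on $x$. By (\ref{eq:race}),
\[
-\sum_i\log\nu_i(g_i(x))=-\log P_m(x)+\sum_i(\log\omega_i+\log N_i).
\]
Average over the tables and over $x=X^m$. Then $g(X^m)$ has the law of $Z^m$, and $\ex\log\omega_i\le0$. By Claim~\ref{claim:norm},
\[
\ex\Big[-\sum_i\log\nu_i(g_i(X^m))+\psi(g(X^m))\Big]\le H(X^m)+\ex\,\psi(Z^m)+O(n\log(m+1)),
\]
where the constant depends only on $r$. Fix tables for which this inequality holds with the expectation taken over $X^m$ alone. The root track $g_0(X^m)$ equals $Z_0^m$, so its term is at least $H(Z_0^m)$; subtract it. Finally, average each $\nu_e$ with the uniform law. This costs at most $\log2$ per edge. $\blacksquare$

\subsection{Cheap Histories Are Markov}

Now $B$, $\Phi$ and $\pcal$ refer to an arbitrary $T'\in\tcal_n$. Distances between laws are in total variation, and the distance to the empty set is defined to be $1$.

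\begin{proposition}[Cheap Histories Are Markov]\label{prop:rigid}
For every model, every $T'$ and every $\eps\in(0,1)$ there is $\delta>0$ with the following property. For any sequence of product laws $Q=Q^{(k)}$ on $B^k$, almost surely for all large $k$,
\[
Q\big\{z:\ \Phi(z)=X^k,\ \dist(\tau(z),\conv\pcal)\ge\eps\big\}\le\ee^{-k(h+\delta)} .
\]
\end{proposition}
\begin{proof}
For a law $\rho$ on $B$, put
\begin{equation}\label{eq:F}
F(\rho)=\tc(\rho)+D(\Phi\rho\,\|\,P).
\end{equation}
This function is nonnegative and lower semicontinuous, and it vanishes exactly on $\pcal$. By compactness there is $\kappa>0$ such that $F(\rho)\ge\kappa$ whenever $\dist(\rho,\pcal)\ge\eps/2$. Let $\alpha=\kappa\eps/16$. Using (\ref{eq:sparse}), choose $L$ with $h^{(L)}\ge H(P)-\alpha$. Then choose $\delta>0$ with
\begin{equation}\label{eq:delta}
(L+1)\delta+2\sqrt\delta\,(1+L\log|B|)\le\alpha .
\end{equation}
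None of these choices depends on $Q$.

Call $x=(x_1,\ldots,x_k)$ \emph{typical} if
\begin{enumerate}
\item[(a)] $P_k(x)\le\ee^{-k(h-\delta)}$;
\item[(b)] $-\sum_j\log P(x_j)\le k(H(P)+\delta)$;
\item[(c)] $\prob[X_R=x_R]\le\ee^{-|R|(H(P)-2\alpha)}$ for each residue class $R$ of $\{1,\ldots,k\}$ modulo $L$.
\end{enumerate}
By the ergodic facts, almost surely $X^k$ is typical for all large $k$. For a type $\tau$, let
\[
Q(x,\tau)=Q\{z:\Phi(z)=x,\ \tau(z)=\tau\},
\]
and let $G_\tau$ be the set of typical $x$ with $Q(x,\tau)\ge\ee^{-k(h+2\delta)}$. We shall show that
\begin{equation}\label{eq:rare}
\dist(\tau,\conv\pcal)\ge\eps\quad\Longrightarrow\quad P_k(G_\tau)\le\ee^{-\delta k}.
\end{equation}
This suffices. There are at most $(k+1)^{|B|}$ types, so by Borel--Cantelli $X^k$ eventually lies in none of these sets. The measure in the proposition is then at most $(k+1)^{|B|}\ee^{-k(h+2\delta)}$.

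\paragraph*{A nearly independent array}
To prove (\ref{eq:rare}), suppose that $P_k(G_\tau)>\ee^{-\delta k}$. Draw $X'$ from $P_k$ conditioned on $G_\tau$. Then draw $U$ from $Q$ conditioned on $\Phi(U)=X'$ and $\tau(U)=\tau$. For every possible value $z$ of $U$, with $x=\Phi(z)$, condition (a) gives
\[
\frac{\prob[U=z]}{Q(z)}=\frac{P_k(x)}{P_k(G_\tau)\,Q(x,\tau)}\le\ee^{4\delta k}.
\]
Let $W$ be given by Proposition~\ref{prop:wring} with $\gamma=2\sqrt\delta$. Let $J$ be an independent uniform site, and let $\rho$ be the conditional law of $U_{\cdot J}$ given $(J,W)$. This is a random law on $B$, and
\begin{equation}\label{eq:rho}
\ex\rho=\tau,\qquad\ex\,\tc(\rho)\le2\sqrt\delta .
\end{equation}

\paragraph*{Its leaf law}
By (c), no value of $X'_R$ has probability above $\ee^{\delta k-|R|(H(P)-2\alpha)}$. Hence
\[
\sum_{j\in R}H(X'_j\mid W)\ge H(X'_R)-H(W)\ge|R|(H(P)-2\alpha)-\delta k-2\sqrt\delta\,k\log|B| .
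\]
Summing over the $L$ classes and using (b), we obtain
\begin{align*}
\ex\,D(\Phi\rho\,\|\,P)&=\ex[-\log P(X'_J)]-\frac1k\sum_jH(X'_j\mid W)\\
&\le2\alpha+(L+1)\delta+2L\sqrt\delta\log|B| .
\end{align*}
With (\ref{eq:delta}) and (\ref{eq:rho}) this gives $\ex F(\rho)\le3\alpha$. By Markov's inequality,
\[
\prob[\dist(\rho,\pcal)\ge\eps/2]\le3\eps/16 .
\]
In particular $\pcal$ is not empty. The distance to a convex set is a convex function, so
\[
\dist(\tau,\conv\pcal)\le\ex\,\dist(\rho,\pcal)\le\eps/2+3\eps/16<\eps .
\]
This proves (\ref{eq:rare}).
\end{proof}

\subsection{Universal Costs Are Consistent}\label{sec:consistent}

We prove Theorem~\ref{thm:main}. Corollary~\ref{cor:metric} then follows from Proposition~\ref{prop:examples}(3).

\paragraph*{Upper Bound}
Fix $m$, and take $g$ and $(\nu_e)$ from Proposition~\ref{prop:one} with $\psi=0$. Apply $g$ to each block of the data, and use the true columns at the leftover sites. The resulting array produces a history on $T$. By (U2) and the ergodic theorem, almost surely
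\begin{equation}\label{eq:upper}
\limsup_k\frac{S_k(T)}k\le\frac{H(X^m)-H(Z_0^m)+Cn\log(m+1)}m .
\end{equation}
The right-hand side tends to $h-h_0$ as $m\to\infty$.

\paragraph*{Lower Bound}
Fix $T'$. Let $Q$ be the product law with root track $\pi_k$ and with the law $Q_k$ of (U1) on each edge. For a history $y$, let $\zcal(y)$ be the set of arrays that produce it. Then
\[
Q(\zcal(y))=\pi_k(Z_0^k)\prod_{(u,v)\in E'}K_{Q_k}(y_u,y_v).
\]
By (U1), uniformly in $y$,
\begin{equation}\label{eq:lower}
\sum_{(u,v)\in E'}c_k(y_u,y_v)\ge-\log Q(\zcal(y))+\log\pi_k(Z_0^k)-o(k).
\end{equation}
Every array in $\zcal(y)$ has image $X^k$. The ratio $Q\{\Phi(z)=X^k\}/P_k(X^k)$ has mean at most $1$. So, by Markov's inequality and Borel--Cantelli, almost surely for large $k$
\begin{equation}\label{eq:kraft}
Q(\zcal(y))\le k^2P_k(X^k)\quad\text{for all histories }y .
\end{equation}
Thus $\liminf S_k(T')/k\ge h-h_0$ for every $T'$. With (\ref{eq:upper}), this gives the limit for $T$.

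If $T'\ne T$, then $\pcal$ is empty by (\ref{eq:empty}). Proposition~\ref{prop:rigid} with $\eps=1/2$ gives $Q(\zcal(y))\le\ee^{-k(h+\delta)}$ for all $y$, almost surely for large $k$. By (\ref{eq:lower}), $\liminf S_k(T')/k\ge h-h_0+\delta$. Taking the least $\delta$ over the finitely many trees completes the proof. $\blacksquare$

\subsection{The Order Must Diverge}

We turn to Theorem~\ref{thm:order}. The ``if'' part follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:examples}(1). For fixed $m$, the cost $a_m$ satisfies (U1), so the lower bound above applies with the same $\delta$. It also satisfies the inequality in (U2) for that value of $m$, so (\ref{eq:upper}) holds. Hence $a_m$ recovers $T$ as soon as the right-hand side of (\ref{eq:upper}) is below $h-h_0+\delta$.

For the ``only if'' part we use the following extension of the main result of~\cite{MRS}.

\begin{proposition}[Every Fixed Order Shrinks]\label{prop:shrink}
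Let $\kcal$ be a compact set of stochastic matrices on $A^m$ that contains the identity and is closed under multiplication. Use the cost (\ref{eq:am}) with $\kcal$ in place of $\kcal_m$. On $T\in\tcal_n$, choose a positive root law. On the pendant edge of each leaf $a\ne0$, put an invertible matrix $M_a$ with positive entries and $M_a^{\otimes m}\in\kcal$. Put the identity on all other edges.

For i.i.d.\ sites generated with any parameters close enough to these, almost surely for all large $k$, copying the sequence of leaf $0$ to all internal vertices is optimal on every $T'\in\tcal_n$. In particular all trees have the same score.
\end{proposition}
\begin{proof}
Treat blocks as letters. Let $P_*$ be the law of one block of data at the stated parameters. It has full support. Fix $T'$. Once the edge matrices are fixed, the cost is a sum over blocks. So, as in~\cite{MRS}, some optimal history applies one rule $g$ to every block, where $g$ extends leaf states to all vertices. There are finitely many rules. For a law $R$ of data blocks, let
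\[
G(g,R)=\min_{(K_e)\in\kcal^{E'}}\ \ex_{x\sim R}\Big[-\sum_{e=(u,v)}\log K_e(g_u(x),g_v(x))\Big].
\]
The score is $\lfloor k/m\rfloor\min_gG(g,\hat R)$, where $\hat R$ is the empirical law of the blocks. The function $G(g,\cdot)$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set.

Take $R=P_*$. Since $g$ is injective, the expectation above equals $H(P_*)-mH(\pi)$ plus the relative entropy from the law of $g(x)$ to the Markov model with root law $\pi^{\otimes m}$ and matrices $(K_e)$. Call $g$ \emph{exact} if this relative entropy vanishes for some $(K_e)\in\kcal^{E'}$. The copying rule $g_*$ is exact, with matrices $M_a^{\otimes m}$ and identities. Its cost with these matrices is continuous in $R$. Hence for all $R$ near $P_*$, every minimizing rule is exact.

Let $g$ be exact. By Proposition~\ref{prop:ident}(1), applied over the alphabet $A^m$, its matrices are permutations except on the pendant edges of the leaves $a\ne0$. As $P_*$ has full support, $g_v(x)=\sigma_v(x_0)$ for every $x$ and every internal $v$, where $x_0$ is the block at leaf $0$ and $\sigma_v$ is a permutation whose matrix lies in $\kcal$. Given any matrices for $g$, replace the matrix $K$ on each pendant edge $(v,a)$ by $\sigma_vK\in\kcal$, and use the identity elsewhere. This shows that $G(g_*,R)\le G(g,R)$ for every $R$.

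So $g_*$ is optimal for all $R$ near $P_*$. For nearby parameters, the law of large numbers eventually places $\hat R$ in this neighborhood.
\end{proof}

The set $\kcal_m$ satisfies the hypotheses. For $M_a$, mix the identity with a small amount of the uniform law on $\fcal$. A much smaller amount on the other edges gives a model in the sense of Definition~\ref{def:model}. If $m_k\not\to\infty$, some value $m$ occurs infinitely often, and for this model all trees eventually tie along that subsequence. This completes the proof of Theorem~\ref{thm:order}. $\blacksquare$

\medskip
One may also take $m=1$ and let $\kcal$ consist of the stochastic matrices with equal off-diagonal entries. The cost is then $kH(d/k)+d\log(r-1)$. So the additional parsimony term of the symmetric $r$-state model does not prevent shrinkage.

\subsection{No Edge Shrinks}

We prove Theorem~\ref{thm:lengths}. Write $m=m_k$ and $\lambda=m^{-1/2}$, and note that $m=O(\log k)$. Since $0\le\lambda d\le\lambda k=o(k)$, the cost is universal and recovers $T$. From now on we work on $T$. Let $\chi(y)=\sum_{(u,v)}d(y_u,y_v)$ be the number of changes in a history, and let
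\[
\chi_*=\sum_{(u,v)\in E}\prob[Y_{u,1}\ne Y_{v,1}].
\]

\begin{claim}[Few Changes]\label{claim:few}
Almost surely, $\chi(y)\le k(\chi_*+o(1))$ uniformly over optimal histories $y$.
\end{claim}
\begin{proof}
Apply Proposition~\ref{prop:one}, with $\psi$ equal to $\lambda$ times the number of changes produced in a block. Apply the resulting $g$ to each block of the data. The quantities $-\sum_e\log\nu_e(g_e)+\psi(g)$ for the different blocks are independent and lie in an interval of length $O(m)$. Their mean is at most $m(h-h_0+\lambda\chi_*)+O(\log m)$. By Hoeffding's inequality, their sum exceeds its mean by $k/m$ with probability at most $\exp(-\Omega(k/m^3))$, which is summable. The leftover sites cost $O(m)$. Since $(\log m)/m=o(\lambda)$, almost surely
\[
S_k(T)\le k\,(h-h_0+\lambda\chi_*+o(\lambda)).
\]
On the other hand, by Proposition~\ref{prop:examples}(1), inequality (\ref{eq:lower}) holds for the cost $a_m$ with error $O(\sqrt k\log k)$. By the law of the iterated logarithm,
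\[
-\log P_k(X^k)+\log\pi_k(Z_0^k)=k(h-h_0)+O(k^{2/3}).
\]
Both errors are $o(\lambda k)$. So (\ref{eq:kraft}) gives $\sum_{(u,v)}a_m(y_u,y_v)\ge k(h-h_0-o(\lambda))$ for every history. Subtract this from the bound on $S_k(T)$ and divide by $\lambda$.
\end{proof}

By (\ref{eq:lower}) and Theorem~\ref{thm:main}, an optimal history has $Q(\zcal(y))\ge\ee^{-k(h+o(1))}$. Apply Proposition~\ref{prop:rigid} with $\eps=1/2,1/3,\ldots$. Almost surely, some array in $\zcal(y)$ has type within $o(1)$ of $\conv\pcal$. Map the columns of this array to their vertex states, which are the columns of $y$. By Proposition~\ref{prop:ident}(2), each limit point of the empirical law of $y$ is a mixture of relabellings of the true law. By Claim~\ref{claim:few}, its mean number of changes is at most $\chi_*$.

Consider a relabelling $(\sigma_v)$, where $\sigma_v$ is the identity at the leaves. Under it, the probability of no change on $e=(u,v)$ is
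\[
\sum_a\prob[Y_{u,1}=a]\,M_e(a,\sigma_v^{-1}\sigma_u(a))\le\sum_a\prob[Y_{u,1}=a]\,M_e(a,a),
\]
with equality only if $\sigma_u=\sigma_v$. Since $T$ is connected, every nontrivial relabelling has more than $\chi_*$ changes on average. The only possible limit point is therefore the true law. $\blacksquare$

\subsection{Polynomial Sequence Length}

We prove Theorem~\ref{thm:poly} by treating the whole sequence as one block. Implied constants depend only on $r$, and by taking $C$ large we may assume $k\ge n$. Put $s=2n-3$ and
\[
\Lambda=-\log P_k(X^k)+\log\pi_k(Z_0^k),\qquad
\delta=\frac{\Delta^4}{9(1+\log|B|)^2}.
\]
The size of $B$ is the same for all trees, and $\delta=\Omega(\Delta^4/n^2)$.

\begin{claim}[Explicit Gap]\label{claim:gap}
Let $T'\ne T$, and let $Q$ be a product law on $B^k$. The set
\[
G=\big\{x:\ Q\{\Phi(z)=x\}\ge\ee^{-\delta k}P_k(x)\big\}
\]
satisfies $P_k(G)\le\ee^{-\delta k}$.
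\end{claim}
\begin{proof}
Let $\rho$ be any law on $B$, and let $\bar\rho$ be the product of its track marginals. By data processing and Pinsker's inequality, the function (\ref{eq:F}) satisfies
\[
F(\rho)\ge2\,\dist(\Phi\rho,\Phi\bar\rho)^2+2\,\dist(\Phi\rho,P)^2\ge\Delta^2 .
\]
Suppose that $P_k(G)>\ee^{-\delta k}$. Draw $X'$ from $P_k$ conditioned on $G$, and then $U$ from $Q$ conditioned on $\Phi(U)=X'$. The density of $U$ with respect to $Q$ is at most $\ee^{2\delta k}$. Take $W$ from Proposition~\ref{prop:wring} with $\gamma=\sqrt{2\delta}$. As before, let $\rho$ be the conditional law of $U_{\cdot J}$ given $(J,W)$, for a uniform site $J$. Since $P_k=P^{\otimes k}$,
\[
k\,\ex\,D(\Phi\rho\,\|\,P)\le D(\mathrm{law}(X')\,\|\,P_k)+I(X';W)\le\delta k+H(W).
\]
Therefore $\ex F(\rho)\le\delta+\sqrt{2\delta}\,(1+\log|B|)<\Delta^2$, which is impossible.
\end{proof}

\paragraph*{Upper Bound}
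We may realize the table as $\xi(z)=s\min_{e\in E}\xi_e(z)$, where the $\xi_e$ are independent standard exponential tables. Let $p_e$ be the law of the true script on $e$. It is an i.i.d.\ law, so $k\hat H(z)\le-\log p_e(z)$. Hence
\[
\ell(z)\le-\log\frac{p_e(z)}{\xi_e(z)}+\log s .
\]
Condition on the data, and apply Claim~\ref{claim:race} to the $s$ edge tracks with the root sequence held fixed. This gives $S_k(T)\le\Lambda+s\log s+\log\prod_e\omega_e$. The product has mean $1$. So with probability at least $1-\eta/3$,
\[
S_k(T)\le\Lambda+s\log s+\log(3/\eta).
\]

\paragraph*{Lower Bound}
Let $N=\sum_z\ee^{-\ell(z)}$. The scripts with given letter counts contribute at most $1$ to $\sum_z\ee^{-k\hat H(z)}$, so this sum is at most $(k+1)^{|\fcal|}$. Apply Claim~\ref{claim:norm} to the law proportional to $\ee^{-k\hat H}$, for which $t\ge1/2$. By Markov's inequality, with probability at least $1-\eta/3$,
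\[
N\le(k+1)^{|\fcal|}\big(3\ee\,(1+k\log|\fcal|)/\eta\big)^2 .
\]
Let $Q$ have root track $\pi_k$ and the law $q=\ee^{-\ell}/N$ on each edge. It is independent of the data, and $c^\ell\ge-\log K_q-\log N$. There are at most $(2n)^n$ trees. By Claim~\ref{claim:gap}, except with probability $(2n)^n\ee^{-\delta k}$,
\[
S_k(T')\ge\Lambda+\delta k-s\log N\quad\text{for all }T'\ne T .
\]
On these three events, $S_k(T')-S_k(T)\ge\delta k-O(n\log(k/\eta))$. For large $C$ this is positive, and $(2n)^n\ee^{-\delta k}\le\eta/3$.

\paragraph*{The CFN model}
For each internal edge of $T$, take a leaf at the least number of edges in each of the four surrounding subtrees, breaking ties by label. Erd\H{o}s, Steel, Sz\'ekely and Warnow~\cite{ESSW} show that $T$ is the only binary tree displaying all these quartets. Each quartet spans $O(\log n)$ edges.

So if $T'\ne T$, one such quartet $ab|cd$, with central edge $e$, appears in $T'$ as $ac|bd$ after a suitable naming. Write the states at its leaves as signs $\varsigma_a,\varsigma_b,\varsigma_c,\varsigma_d$. On $T'$ the products $\varsigma_a\varsigma_c$ and $\varsigma_b\varsigma_d$ depend on disjoint sets of edges, so their covariance is $0$. On $T$ it is
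\[
(1-\theta_e^2)\prod_{e'}\theta_{e'}\ge n^{-O(1)},
\]
where $\theta$ is one minus twice the flip probability, and $e'$ runs over the other edges spanned by the quartet. This covariance changes by at most six times the total variation distance between leaf laws. Hence $\Delta\ge n^{-O(1)}$. $\blacksquare$

\section{Concluding remarks}\label{sec:remarks}

Our theorems concern global optima, and we give no efficient way to find them. It would be useful to have a structured code that combines the sequence length of Theorem~\ref{thm:poly} with fast optimization on a fixed tree. We have not tried to improve the powers of $n$ and $\Delta$ in that theorem. Note also that Theorem~\ref{thm:lengths} recovers the frequencies of ancestral patterns. It does not recover the ancestral state at each site, which the data in general do not determine.

Two extensions seem worth pursuing. The first is rate variation shared between edges, which Definition~\ref{def:model} excludes. Our two main propositions use little beyond the fact that the data are a sitewise function of independent tracks. This suggests coding the rate categories as one more track, in settings where the tree is identifiable. The second is insertions and deletions, where the consistency of joint estimation is raised in~\cite{MGA}. There the tracks are no longer aligned site by site, and the wringing argument does not apply as it stands.

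\end{document}
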